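# A SHORT PROOF OF THE FREES-RUPPERT THEOREM ON ESTIMATION AFTER A ROBBINS-MONRO DESIGN

Claude

*Autonomous unpublished manuscript*

Running Head: Least-squares root estimation

AMS subject classification: Primary 62L20; Secondary 62J05, 60F15

Keywords and Phrases: stochastic approximation, stochastic regression, quadratic strong law

## Abstract

Frees and Ruppert estimated the root of a regression function by the root of a hyperplane fitted to Robbins-Monro data. Their main theorem states that this estimator is strongly consistent, asymptotically normal and at least as efficient as the last design point. We give a short proof in every dimension. As in their work, the design is assumed to converge, the gain is of order $1/n$ and satisfies the usual eigenvalue condition, the bias is $o(n^{-1/2})$, and the errors are martingale differences with a nonsingular limiting covariance and bounded conditional moments of some order above two. Their symmetry assumption is not needed, and differentiability at the root is enough smoothness. The proof comes from squaring the recursion. It uses neither an explicit solution of the recursion nor a law of the iterated logarithm.

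## §1. Introduction

Suppose that the response at a design point $X_n\in R^p$ is

$$Y_n=M(X_n)+\xi_n+\varepsilon_n, \tag{1.1}$$

where $M:R^p\to R^p$ is measurable, $\xi_n$ is a bias and $\varepsilon_n$ is a martingale difference. To locate a root $\theta$ of $M$, the design is generated by the rule of Robbins and Monro (1951) with a matrix gain,

$$X_{n+1}=X_n-n^{-1}D_nY_n. \tag{1.2}$$

Chung (1954) and Sacks (1958) found the normal limit of $n^{1/2}(X_n-\theta)$. Its variance is smallest when the gain is the inverse of the unknown derivative $\dot M(\theta)$. Venter (1967), Lai and Robbins (1979, 1981) and Wei (1987) therefore estimated this derivative during the experiment.

Frees and Ruppert (1986; see also 1990) instead fitted a hyperplane to the data afterwards and took its root $\hat\theta$. By their Theorems 3.1 and 3.2, $\hat\theta$ is strongly consistent and attains the optimal variance whether or not the gain is well tuned, under conditions recalled in §2. We call these two statements the Frees-Ruppert theorem, and we write FR for the 1986 report. Consistency of the fitted line for $p=1$ is due to Wei (1985). Yu, Banerjee and Ritov (2025) study a similar estimator for a bisection design.

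The difficulty lies in the matrix $T_n=\sum_{k\le n}(X_k-\theta)(X_k-\theta)'$, which grows only like $\log n$. FR extend the method of Lai and Robbins (1979). They solve (1.2) by products of random matrices, develop a calculus of slowly varying matrix sequences, prove an iterated logarithm bound for $X_n-\theta$, and evaluate $T_n$ by repeated partial summation. One could now appeal to the iterated logarithm and quadratic strong laws for stochastic algorithms (Pelletier, 1998; see also Cénac, 2013), but this only moves the work into those theorems.

Our proof removes these steps. Squaring (1.2) and summing gives a linear equation for $T_n$, apart from the boundary term $n(X_{n+1}-\theta)(X_{n+1}-\theta)'$. This term need not be estimated, because it equals $n(T_{n+1}-T_n)$. The equation is thus a contracting recursion for $T_n$ itself. It gives the limit of $T_n/\log n$ and then, read backwards, an almost sure rate for $X_n$. The trace of the same identity gives the one bound in probability that we need. Only the martingale convergence and central limit theorems are quoted.

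Summing a squared recursion is a familiar device for autoregressions and martingales (Duflo, 1997; Bercu, 2004), and recursive second moment bounds go back to Chung (1954). The step we have not found in earlier work on this problem is the use of the boundary term as the increment of $T_n$, which makes a preliminary rate of convergence unnecessary.

## §2. Assumptions and Design Properties

Relations between random elements, including $o(\cdot)$ and $O(\cdot)$, hold almost surely unless they carry a subscript $P$ or $D$. Vectors and matrices have the Euclidean (Frobenius) norm, and a bar denotes the average of the first $n$ terms. Write

$$x_n=X_n-\theta,\qquad A=\dot M(\theta),\qquad T_n=\sum_{k=1}^n x_kx_k'.$$

**A1.** $M(\theta)=0$ and $M(x)=A(x-\theta)+o(|x-\theta|)$ as $x\to\theta$.

**A2.** $D_n\to D$, a constant matrix, and every eigenvalue of $B=DA$ has real part greater than $1/2$.

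**A3.** $n^{1/2}\xi_n\to0$.

**A4.** $X_n\to\theta$.

**A5.** There is a filtration $\{F_n\}$ for which $X_n$ and $D_n$ are $F_{n-1}$-measurable and

(i) $\varepsilon_n$ is $F_n$-measurable and $E(\varepsilon_n|F_{n-1})=0$,

(ii) $\sup_nE(|\varepsilon_n|^\gamma\,|F_{n-1})<\infty$ for some $\gamma>2$,

(iii) $E(\varepsilon_n\varepsilon_n'|F_{n-1})\to\Sigma$, a constant positive definite matrix.

Remarks: These conditions are weaker than those of FR, who require a remainder $O(|x-\theta|^{1+\eta})$ in A1 and also assume (their A6) that $D$ is symmetric and $A$ is symmetric positive definite. The measurability of $X_n$ and $D_n$ says that they are chosen before the $n$th response is seen. FR do not list it, but they use it when they apply their Lemma 4.2. The bias need not be predictable.

By A2, the matrices $A$ and $D$ are invertible. By A1, A3 and A4,

$$Y_n=Ax_n+\varepsilon_n+r_n,\qquad r_n=o(|x_n|+n^{-1/2}). \tag{2.1}$$

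For a $p\times p$ matrix $T$, let $L(T)=BT+TB'-T$. The following theorem, proved in §4, contains all that we need about the design.

**Theorem 2.1**

Assume A1-A5. Then $L$ is invertible, and the solution $\Sigma_1$ of

$$L(\Sigma_1)=D\Sigma D' \tag{2.2}$$

is positive definite. Further,

$$T_n/\log n\to\Sigma_1, \tag{2.3}$$

$$x_n=o((\log n/n)^{1/2}), \tag{2.4}$$

$$\sum_{k=1}^n|x_k|=O_P(n^{1/2}). \tag{2.5}$$

Remarks: In the setting of FR, diagonalizing $B$ in (2.2) gives the matrix $\Sigma_1$ of their Theorem 2.1, the asymptotic covariance of $n^{1/2}x_n$. We do not use the asymptotic normality of $x_n$. The trace of (2.3) is their result on the cost $\sum_{k\le n}|x_k|^2$.

## §3. The Least-Squares Estimator

Let $S_n=\sum_{k\le n}(X_k-\bar X_n)(X_k-\bar X_n)'$. The least-squares hyperplane $y=\hat\beta_0+\hat\beta_1x$ and its root are given by

$$\hat\beta_1=\Big(\sum_{k=1}^nY_k(X_k-\bar X_n)'\Big)S_n^{-1},\qquad \hat\beta_0=\bar Y_n-\hat\beta_1\bar X_n,\qquad \hat\theta=-\hat\beta_1^{-1}\hat\beta_0. \tag{3.1}$$

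They may be defined arbitrarily when an inverse does not exist.

**Theorem 3.1**

Assume A1-A5. Then the inverses in (3.1) exist for all large $n$, and

$$\hat\beta_1\to A,\qquad\hat\beta_0\to-A\theta,\qquad\hat\theta\to\theta.$$

**Theorem 3.2**

Assume A1-A5 and let $\Sigma_2=A^{-1}\Sigma(A^{-1})'$. Then

$$\sqrt n\,(\hat\theta-\theta)=-A^{-1}\sqrt n\,\bar\varepsilon_n+o_P(1)\to_DN(0,\Sigma_2). \tag{3.2}$$

Further,

$$\Sigma_1-\Sigma_2=(I-B^{-1})\Sigma_1(I-B^{-1})'. \tag{3.3}$$

Remark: By (3.3), $\Sigma_1-\Sigma_2$ is nonnegative definite and vanishes only when $D=A^{-1}$. This is the efficiency comparison of FR.

Their confidence ellipsoid for $\theta$ follows with little extra work.

**Theorem 3.3**

Assume A1-A5 and let $\hat\Sigma=n^{-1}\sum_{k\le n}\hat e_k\hat e_k'$, where $\hat e_k=Y_k-\hat\beta_0-\hat\beta_1X_k$. Then $\hat\Sigma\to\Sigma$ and

$$n(\hat\theta-\theta)'\hat\beta_1'\hat\Sigma^{-1}\hat\beta_1(\hat\theta-\theta)\to_D\chi_p^2.$$

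## §4. Proof of the Design Properties

We quote two standard facts about martingales.

**F1** (Chow, 1965; Hall and Heyde, 1980, Theorem 2.17). If $\{d_k\}$ are martingale differences, $1<q\le2$ and $\sum_kE(|d_k|^q|F_{k-1})<\infty$, then $\sum_kd_k$ converges.

**F2** (Hall and Heyde, 1980, Corollary 3.1, with the Cramér-Wold device). Under A5(i)-(iii), $\sqrt n\,\bar\varepsilon_n\to_DN(0,\Sigma)$.

Unconditional moments are not required. In F1 one can stop before the series of conditional moments exceeds a constant. In F2 one can replace $\varepsilon_k$ by zero for the finitely many $k$ with $E(|\varepsilon_k|^2|F_{k-1})>1+\operatorname{trace}\Sigma$, and A5(ii) gives the Lindeberg condition.

We first choose coordinates. For an invertible matrix $R$, replace $X_n$, $D_n$ and $M$ by $RX_n$, $RD_n$ and $M(R^{-1}\cdot)$. Then $B$, $T_n$ and $\Sigma_1$ become $RBR^{-1}$, $RT_nR'$ and $R\Sigma_1R'$, so neither the assumptions nor the assertions of Theorem 2.1 are affected. We may therefore suppose that, for some $c\in(0,1)$,

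$$y'By\ge(\tfrac12+c)|y|^2\quad\text{for all }y. \tag{4.1}$$

In the setting of FR, take $R=A^{1/2}$, which makes $RBR^{-1}$ symmetric. In general, use Lyapunov's choice $R'R=\int_0^\infty e^{-tN'}e^{-tN}dt$, where $N=B-\frac12I$. Then $N'R'R+R'RN=I$, so $y'RNR^{-1}y=\frac12|R^{-1}y|^2$, as required.

Applying (4.1) to the columns and rows of a matrix $T$ gives $\operatorname{trace}(T'L(T))\ge2c|T|^2$. Hence $L$ is invertible and, on expanding the square,

$$|T-n^{-1}L(T)|\le(1-2c/n+O(n^{-2}))\,|T| \tag{4.2}$$

uniformly in $T$.

**Lemma 4.1**

Assume A1-A5. Let $U_k$ be $F_{k-1}$-measurable matrices with $U_k\to U$. Put $w_k=U_kY_k$ and $h_n=1+\operatorname{trace}T_n+\log n$. Then

$$\sum_{k=1}^nw_kx_k'=UAT_n+o(h_n), \tag{4.3}$$

$$\frac1{\log n}\sum_{k=1}^n\frac{w_kw_k'}k\to U\Sigma U',\qquad\frac1n\sum_{k=1}^nw_kw_k'\to U\Sigma U'. \tag{4.4}$$

Proof: By (2.1),

$$w_kx_k'=UAx_kx_k'+U_k\varepsilon_kx_k'+o(|x_k|^2+k^{-1}),$$

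and the last terms sum to $o(h_n)$. The sequence $h_k$ is predictable, increases to infinity, and satisfies

$$\sum_{k\ge2}|x_k|^2/h_k^2\le\sum_{k\ge2}(h_{k-1}^{-1}-h_k^{-1})\le1.$$

So $\sum_kU_k\varepsilon_kx_k'/h_k$ converges by F1 with $q=2$, and Kronecker's lemma gives (4.3).

By F1 with $q=\min(\gamma/2,2)$, the series $\sum_kk^{-1}\{\varepsilon_k\varepsilon_k'-E(\varepsilon_k\varepsilon_k'|F_{k-1})\}$ converges. By A5(iii) and Kronecker's lemma, both the logarithmic and the ordinary averages of $\varepsilon_k\varepsilon_k'$ therefore tend to $\Sigma$. Since $w_kw_k'=U\varepsilon_k\varepsilon_k'U'+o(1+|\varepsilon_k|^2)$, (4.4) follows. ♯

For the rest of this section take $w_k=D_kY_k$, so that $x_{k+1}=x_k-w_k/k$. Multiplying this equation by its transpose gives

$$k\,x_{k+1}x_{k+1}'-(k-1)\,x_kx_k'=x_kx_k'-w_kx_k'-x_kw_k'+k^{-1}w_kw_k'. \tag{4.5}$$

**Lemma 4.2**

Assume A1-A5. Then (2.3) and (2.4) hold, and $\Sigma_1$ is positive definite.

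Proof: Let $\Delta_n=T_n-\Sigma_1\log n$, and note that $h_n=O(|\Delta_n|+\log n)$. Sum (4.5) over $k\le n$. By Lemma 4.1 and (2.2),

$$\begin{aligned}n\,x_{n+1}x_{n+1}'&=-L(T_n)+D\Sigma D'\log n+o(h_n)\\&=-L(\Delta_n)+o(|\Delta_n|+\log n).\end{aligned} \tag{4.6}$$

The left side is $n(T_{n+1}-T_n)=n(\Delta_{n+1}-\Delta_n)+O(1)$. Thus

$$\Delta_{n+1}=\Delta_n-n^{-1}L(\Delta_n)+n^{-1}o(|\Delta_n|+\log n).$$

Fix $\delta>0$. By (4.2), there is a finite random $m$ such that, for $n\ge m$,

$$|\Delta_{n+1}|\le\Big(1-\frac cn\Big)|\Delta_n|+\frac cn\,\delta\log n\le\max(|\Delta_n|,\delta\log n).$$

By induction, $|\Delta_n|\le\max(|\Delta_m|,\delta\log n)$ for $n\ge m$. Since $\delta$ is arbitrary, $\Delta_n=o(\log n)$, which is (2.3). Substituting this in (4.6) gives (2.4).

By (2.3), $\Sigma_1$ is symmetric and nonnegative definite. If $\Sigma_1y=0$, then $y'D\Sigma D'y=y'L(\Sigma_1)y=0$, so $y=0$. ♯

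**Lemma 4.3**

Assume A1-A5. Then (2.5) holds.

Proof: We bound the mean of $v_n=(n-1)|x_n|^2$ on events of probability close to one.

Let $J_n$ be the indicator of $\{|D_n\xi_n|\le n^{-1/2}\}$. It equals one for large $n$, and it is $F_n$-measurable because $D_n\xi_n=n(X_n-X_{n+1})-D_n(M(X_n)+\varepsilon_n)$. Put

$$\tilde w_n=D_n(M(X_n)+\varepsilon_n+J_n\xi_n),\qquad\tilde v_{n+1}=n|x_n-\tilde w_n/n|^2,$$

so that $\tilde v_{n+1}=v_{n+1}$ when $J_n=1$. We have $D_nM(X_n)=Bx_n+o(|x_n|)$ and $E(|\tilde w_n|^2|F_{n-1})=O(1)$. Expanding the square as in (4.5) and using (4.1),

$$E(\tilde v_{n+1}|F_{n-1})\le(n-1-2c+o(1))|x_n|^2+2n^{-1/2}|x_n|+O(1/n).$$

Now $2n^{-1/2}|x_n|\le\frac c2|x_n|^2+\frac2{cn}$. Hence, for almost every outcome, all sufficiently large integers $m$ have the following properties: $v_m\le m$ (by A4), and for every $n\ge m$, $J_n=1$ and

$$E(\tilde v_{n+1}|F_{n-1})\le\Big(1-\frac cn\Big)v_n+\frac cn\,m. \tag{4.7}$$

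Let $\Omega_m$ be the event that $m$ has these properties. Then $P(\Omega_m)\to1$.

Fix $m\ge2$ and let $H_n\in F_{n-1}$ be the event (4.7). Define $G_m=\{v_m\le m\}$ and $G_{n+1}=G_n\cap H_n\cap\{J_n=1\}$. Then $\Omega_m\subset G_n\in F_{n-1}$ and

$$E(v_{n+1};G_{n+1})\le E(\tilde v_{n+1};G_n\cap H_n)\le\Big(1-\frac cn\Big)E(v_n;G_n)+\frac cn\,m.$$

By induction, $E(v_n;G_n)\le m$ for all $n\ge m$. The Cauchy-Schwarz inequality now gives

$$E\Big(\sum_{k=m}^n|x_k|;\Omega_m\Big)\le\sum_{k=m}^n\Big(\frac m{k-1}\Big)^{1/2}\le2(mn)^{1/2}.$$

Since $P(\Omega_m)\to1$, Markov's inequality yields (2.5). This also completes the proof of Theorem 2.1. ♯

## §5. Proof of the Section 3 Theorems

Proof of Theorem 3.1: Put $\rho_n=(\log n/n)^{1/2}$. The sequence $u_1=0$, $u_{n+1}=\bar\varepsilon_n$ satisfies

$$u_{n+1}=u_n-n^{-1}(u_n-\varepsilon_n).$$

It is therefore a design of the form (1.2), with $M(x)=x$, gain $I$, no bias and errors $-\varepsilon_n$. It tends to zero by F1 and Kronecker's lemma, so (2.4) applies to it and gives $\bar\varepsilon_n=o(\rho_n)$.

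By (2.4) and (2.1), both $x_k$ and $Y_k-\varepsilon_k$ are $o(\rho_k)$. Since $\sum_{k\le n}\rho_k\le2n\rho_n$, it follows that $\bar x_n$ and $\bar Y_n$ are $o(\rho_n)$. Hence, by (2.3) and by (4.3) with $U_k=I$,

$$S_n=T_n-n\bar x_n\bar x_n'=(\Sigma_1+o(1))\log n,$$

$$\sum_{k=1}^nY_k(X_k-\bar X_n)'=\sum_{k=1}^nY_kx_k'-n\bar Y_n\bar x_n'=(A\Sigma_1+o(1))\log n.$$

As $\Sigma_1$ and $A$ are invertible, $\hat\beta_1\to A$ and both inverses in (3.1) eventually exist. Finally, $\bar Y_n\to0$ and $\bar X_n\to\theta$ give $\hat\beta_0\to-A\theta$ and $\hat\theta\to\theta$. ♯

Proof of Theorem 3.2: By (3.1) and (2.1), for large $n$,

$$\hat\beta_1(\hat\theta-\theta)=\hat\beta_1\bar x_n-\bar Y_n=-\bar\varepsilon_n+(\hat\beta_1-A)\bar x_n-\bar r_n.$$

By Theorem 3.1 and (2.1), the last two terms are $o(n^{-1}\sum_{k\le n}|x_k|+n^{-1/2})$. By (2.5), they are therefore $o_P(n^{-1/2})$. Now F2 and $\hat\beta_1\to A$ give (3.2).

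For (3.3), note that $L(\Sigma_1)=D\Sigma D'=B\Sigma_2B'$ and that $W=I-B^{-1}$ commutes with $B$. Thus

$$L(W\Sigma_1W')=WB\Sigma_2B'W'=(B-I)\Sigma_2(B-I)'=L(\Sigma_1-\Sigma_2).$$

Since $L$ is invertible, (3.3) follows. ♯

Proof of Theorem 3.3: The normal equations give

$$\hat\Sigma=n^{-1}\sum_{k=1}^nY_kY_k'-\bar Y_n\bar Y_n'-n^{-1}\hat\beta_1S_n\hat\beta_1'.$$

The first term tends to $\Sigma$ by (4.4) with $U_k=I$. The others tend to zero by the proof of Theorem 3.1. The chi-square limit follows because $\sqrt n\,\hat\beta_1(\hat\theta-\theta)\to_DN(0,\Sigma)$. ♯

## §6. Concluding Remarks

The proof of Theorem 3.2 uses no rate of convergence for the slope, and this matters when bias is present. The argument in FR passes through their (5.4), which requires $\sum_{k\le n}x_k\xi_k'=o((\log n)^{1/2})$. The bound verified there is $o(\log n)$, and the stronger bound can fail.

For an example, take $p=1$, $M(x)=x$, $D_n=1$, $X_1=0$, independent standard normal errors, and $\xi_n=x_n/(\log(n+1))^{1/2}$. By induction $x_{n+1}$ is centered normal with variance at most $1/n$, so A4 and (2.1) hold. Lemmas 4.1 and 4.2 use A3 only through (2.1). Hence (2.3) and (2.4) hold with $\Sigma_1=1$, and (2.4) shows that A3 is satisfied as well. Nevertheless,

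$$\sum_{k=1}^nx_k\xi_k\ge T_n/(\log(n+1))^{1/2}\sim(\log n)^{1/2}.$$

Lemma 4.3 avoids this step, so the Frees-Ruppert theorem holds under A3 as they stated it. Their Theorem 3.4, on the limit distribution of the slope, is a separate result whose proof also uses (5.4). We neither use nor assert it here.

## References

Bercu, B. (2004). On the convergence of moments in the almost sure central limit theorem for martingales with statistical applications. Stoch. Proc. Appl. 111, 157-173.

Cénac, P. (2013). On the convergence of moments in the almost sure central limit theorem for stochastic approximation algorithms. ESAIM Probab. Statist. 17, 179-194.

Chow, Y. (1965). Local convergence of martingales and the law of large numbers. Ann. Math. Statist. 36, 552-558.

Chung, K. (1954). On a stochastic approximation method. Ann. Math. Statist. 25, 463-483.

Duflo, M. (1997). Random Iterative Models. Springer-Verlag, Berlin.

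Frees, E. and Ruppert, D. (1986). Estimation following a Robbins-Monro designed experiment. Report, January 1986.

Frees, E. and Ruppert, D. (1990). Estimation following a sequentially designed experiment. J. Amer. Statist. Assoc. 85, 1123-1129.

Hall, P. and Heyde, C. (1980). Martingale Limit Theory and Its Application. Academic Press, New York.

Lai, T. and Robbins, H. (1979). Adaptive design and stochastic approximation. Ann. Statist. 7, 1196-1221.

Lai, T. and Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. Z. Wahrsch. verw. Gebiete 56, 329-360.

Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. Stoch. Proc. Appl. 78, 217-244.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. Ann. Math. Statist. 22, 400-407.

Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. 29, 373-405.

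Venter, J. (1967). An extension of the Robbins-Monro procedure. Ann. Math. Statist. 38, 181-190.

Wei, C. (1985). Asymptotic properties of least-squares estimates in stochastic regression models. Ann. Statist. 13, 1498-1508.

Wei, C. (1987). Multivariate adaptive stochastic approximation. Ann. Statist. 15, 1115-1130.

Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins-Monro procedure. arXiv:2508.17591 (revised 2026).
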